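# MULTIPLIER-ONLY CORRECTION OF ALTERNATING PROJECTIONS FOR STRUCTURED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The prediction-correction methods of He, Liao and Qian follow two explicit projections by a correction of all the variables. We ask whether it is enough to correct the multiplier. We consider mappings that consist of a cocoercive part and of monotone parts acting through the constraint matrices, with Lipschitz constants that sum to $L$. We add to the multiplier of the first projection a memory term, which weights the value of $Ax$ from $j$ iterations ago by about $\kappa/j^2$. If $\kappa>L/\pi$ and the constant penalty and proximal parameters are large enough, the gap of the averaged iterate is $O(\log N/N)$, with one evaluation of each mapping per iteration. Under an error bound, which all solvable semialgebraic problems satisfy, and a closedness condition, the whole sequence converges. The exponent $2$, the constant $L/\pi$ and the factor $\log N$ are optimal among stationary linear multiplier rules with scalar coefficients that do not depend on the sets or the mappings. In particular, every such rule with finite or exponentially fading memory diverges on some affine problem.

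*Mathematics subject classification:* 65K15, 90C33, 47H05.

*Key words:* Structured variational inequality, Monotonicity, Multiplier correction, Long memory.

## 1. Introduction

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^p$ be nonempty closed convex sets, and let $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times p}$, $b\in\mathbb R^m$. Write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$, $C=(A,B)$ and $F(z)=(f(x),g(y))$, where $f$ and $g$ are monotone. The structured variational inequality asks for

$$z^*\in\mathcal D:=\{z\in\mathcal Z\mid Cz=b\},\qquad \langle F(z^*),z-z^*\rangle\ge0\quad\forall z\in\mathcal D.\tag{1.1}$$

For problems in which only values of $f$ and $g$ are available, He, Liao and Qian [8] start from the explicit projections

$$x^{k+1}=P_{\mathcal X}\{x^k-r^{-1}[f(x^k)-A^T\mu^k]\},\qquad y^{k+1}=P_{\mathcal Y}\{y^k-s^{-1}[g(y^k)-B^T\nu^k]\},\tag{1.2}$$

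where $\mu^k$ and $\nu^k$ are augmented Lagrangian estimates of the multiplier. This iteration can diverge. They therefore use its output as a predictor and then correct $x$, $y$ and the multiplier, at the cost of a second evaluation of $f$ and $g$.

In their application, $x$ is a vector of path flows, $Ax$ is the vector of link flows, and the multiplier is a toll. The first projection in (1.2) is then also a standard model of how travellers adjust from day to day [13]. A road authority can count link flows and set tolls, but it cannot move travellers to a corrected point. This leads to our question.

> *Can (1.2) be made to converge by the choice of $\mu^k$ and $\nu^k$ alone, using only the observed vectors $Ax^j$ and $By^j$?*

Some restriction is needed. Let $\mathcal X=\mathbb R^3$, $A=(0,0,1)$ and $f(x)=(x_2,-x_1,0)$. Each step multiplies the norm of $(x_1,x_2)$ by $\sqrt{1+r^{-2}}$, whatever $\mu^k$ is. We therefore assume that the non-cocoercive parts of the mappings act through the constraint matrices:

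$$f(x)=f_0(x)+A^Th_1(Ax),\qquad g(y)=g_0(y)+B^Th_2(By).\tag{1.3}$$

Here $f_0,g_0$ are cocoercive, and $h_i$ is monotone and $L_i$-Lipschitz. Put $L=L_1+L_2$. The form (1.3) covers additive path costs with asymmetric, merely monotone Lipschitz link costs. It covers all monotone Lipschitz $f$ and $g$ when $A$ and $B$ have full column rank.

Our answer is to subtract from $\mu^k$ the single term

$$\kappa\sum_{j\ge1}\frac{Ax^k-Ax^{k-j}}{j^2-1/4}\qquad(x^i:=x^0\text{ for }i<0).$$

We prove the following.

- Let $\kappa>L/\pi$, and let the penalty and proximal parameters satisfy (3.1). Then the gap of the averaged iterate is $O(\log N/N)$. If a solution with a multiplier exists, so is the mean squared residual (Theorem 5.1).
- Assume also an error bound, and that the set of equilibrium values of $Ax$ is closed. Then the iterates converge, and $Ax^k$ tends to the equilibrium value nearest to $Ax^0$ (Theorem 5.2).
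- Let $L_1>0$. Take any stationary linear rule with scalar summable coefficients, chosen without knowledge of $\mathcal X,\mathcal Y,f,g$. Unless its memory weights satisfy $\limsup j^2\omega_j\ge L/\pi$, it diverges exponentially on some affine problem (Theorem 6.1). If it never does so, its worst-case gap is not $o(\log N/N)$ (Theorem 6.2).

Earlier work falls into two groups. In the first, the step (1.2) is kept and only prices are designed. The constant-step results require cocoercivity or strong monotonicity; see [14] and the review in [1]. With vanishing steps, Tampubolon and Boche [16] bound the constraint violation of the average by $O(\log^{3/2}N/\sqrt N)$, and Chandak, Bistritz and Bambos [5] treat strongly monotone games. These last two papers allow noise, which we do not. The form $A^Th(Ax)$, with $h$ strongly monotone, goes back to Bertsekas and Gafni [2].

The second group handles merely monotone mappings with one evaluation per iteration, but changes the primal step. It uses either past values of the mapping [1, 12] or an exponential average of the full past iterates. The latter is Malitsky's golden ratio algorithm [11], whose sharp parameter range was found in [15]. It is the closest precursor of our method, because for $A=I$ its averaging can be read as a change of multiplier. Theorem 6.1 shows that such averaging fails for general $A$ and $\mathcal X$. We know of no earlier constant-step, multiplier-only method for the class (1.3).

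Several of our tools are borrowed. Testing a projection inequality at the next iterate is taken from [11], and is an instance of the multiplier technique of Zames and Falb [17]. Lemma 2.2 is a discrete form of the classical continuity of the symplectic action on $H^{1/2}$ [9]. The selection of the nearest solution resembles Halpern's iteration [7]. That frequency-independent damping entails a logarithm is known in mechanics [3]. Power-law averages of past gradients have been used in minimization, see for example [10].

Section 2 collects the assumptions and two lemmas, and Section 3 describes the method. Section 4 proves the main inequality, from which Section 5 derives the convergence results. Section 6 contains the lower bounds, and Section 7 concludes.

## 2. Preliminaries

Let $\mathcal W=\mathcal Z\times\mathbb R^m$. Let $\mathcal W^*$ be the set of $w=(z,\lambda)$ with $z\in\mathcal D$ and

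$$\langle F(z)-C^T\lambda,\,z'-z\rangle\ge0\quad\forall z'\in\mathcal Z.\tag{2.1}$$

Equivalently, $\mathcal W^*$ is the zero set in $\mathcal W$ of the residual

$$\operatorname{res}(w)=\|z-P_{\mathcal Z}[z-F(z)+C^T\lambda]\|+\|Cz-b\|.$$

**Assumption A.**

**A1.** The mappings have the form (1.3). For some $L_0>0$, the mapping $F_0=(f_0,g_0)$ satisfies $\|F_0(z)-F_0(z')\|^2\le L_0\langle F_0(z)-F_0(z'),z-z'\rangle$ on $\mathcal Z$.

**A2.** The mappings $h_1$ and $h_2$ are monotone on $A\mathcal X$ and $B\mathcal Y$, with Lipschitz constants $L_1$ and $L_2$.

**A3.** The set $\mathcal W^*$ is nonempty.

Under A1 and A2, $F$ is monotone and Lipschitz, so $\mathcal W^*$ is closed and convex. If $A$ has full column rank and left inverse $A^+$, any monotone Lipschitz $f$ has the required form, with $f_0=0$ and $h_1(u)=(A^+)^Tf(A^+u)$. The same holds for $B$ and $g$.

Define

$$c_j=\frac1{j^2-1/4}\quad(j\ge1),\qquad T_k=\sum_{j>k}c_j=\frac1{k+1/2}\quad(k\ge0).$$

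Then $\sum_jc_j=2$, $\sum_kT_k^2=\pi^2/2$ and $\sum_{k<N}T_k\le2+\log N$. The Fourier series of $|\sin(\theta/2)|$ gives

$$\sum_{j\ge1}c_j(1-\cos j\theta)=\pi|\sin(\theta/2)|.\tag{2.2}$$

For a finitely supported sequence $\xi=(\xi^k)_{k\in\mathbb Z}$ in $\mathbb R^m$, put

$$(D\xi)^k=\sum_{j\ge1}c_j(\xi^k-\xi^{k-j}),\qquad \mathcal E(\xi)=\frac12\sum_{k\in\mathbb Z}\sum_{j\ge1}c_j\|\xi^k-\xi^{k-j}\|^2.$$

With $\hat\xi(\theta)=\sum_k\xi^ke^{ik\theta}$, Parseval's identity and (2.2) yield

$$\mathcal E(\xi)=\frac14\int_{-\pi}^{\pi}|1-e^{i\theta}|\,\|\hat\xi(\theta)\|^2\,d\theta.\tag{2.3}$$

**Lemma 2.1.** *We have*

$$\sum_k\langle(D\xi)^k,\xi^k\rangle=\mathcal E(\xi),\qquad\sum_k\|(D\xi)^k\|^2\le4\mathcal E(\xi),\qquad\mathcal E(\xi)\le\pi\sum_k\|\xi^k\|^2.\tag{2.4}$$

*If $\xi$ vanishes outside $\{0,\dots,N-1\}$, then*

$$\sum_{k=0}^{N-1}(T_k+T_{N-1-k})\|\xi^k\|^2\le2\mathcal E(\xi).\tag{2.5}$$

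*Proof.* The identity follows from $2\sum_k\langle\xi^k-\xi^{k-j},\xi^k\rangle=\sum_k\|\xi^k-\xi^{k-j}\|^2$. The second assertion follows from the Cauchy–Schwarz inequality and $\sum c_j=2$, and the third from (2.3). For (2.5), keep only those terms of $\mathcal E$ with exactly one index in $\{0,\dots,N-1\}$. ∎

The next lemma explains the choice of weights. The sum on its left is the error made by evaluating $h$ one step too early.

**Lemma 2.2.** *Let $h$ be $L'$-Lipschitz on a set containing $0$ and all $\xi^k$, and let $h(0)=0$. Then*

$$\Big|\sum_{k\in\mathbb Z}\langle h(\xi^k),\xi^{k+1}-\xi^k\rangle\Big|\le\frac{2L'}\pi\,\mathcal E(\xi).$$

*Proof.* Put $\phi^k=h(\xi^k)$. By Parseval's identity, the Cauchy–Schwarz inequality and (2.3), the left side is at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{i\theta}|\,\|\hat\phi\|\,\|\hat\xi\|\,d\theta\le\frac2\pi\sqrt{\mathcal E(\phi)\mathcal E(\xi)}.$$

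Since all $c_j$ are positive, the definition of $\mathcal E$ gives $\mathcal E(\phi)\le L'^2\mathcal E(\xi)$. ∎

For a sequence indexed by $k\ge0$, we write $\mathcal E_N(\xi)$ for the value of $\mathcal E$ at $(\xi^0,\dots,\xi^{N-1})$ extended by zero.

## 3. The Framework of the Proposed Method

### 3.1. The iteration

Fix $\kappa>L/\pi$, and choose $\varepsilon\in(0,1/4]$ with $L\le(1-4\varepsilon)\pi\kappa$. Choose $\beta,r,s>0$ such that

$$\beta\ge\frac{16L_2}\varepsilon,\qquad\min\{r,s\}\ge\frac{5\Gamma}\varepsilon,\qquad\text{where }\ \Gamma=2L_0+\Big(2\beta+\frac{7\kappa}\varepsilon\Big)\|C\|^2.\tag{3.1}$$

The numerical constants in (3.1) are not optimized. Start from any $w^0\in\mathcal W$, and write $u^k=Ax^k$ and $e^k=Cz^k-b$. Iteration $k$ consists of three steps.

**Step 1.** *Compute $x^{k+1}$ from (1.2) with*

$$\mu^k=\lambda^k-\beta e^k-\kappa M^k,\qquad M^k=\sum_{j=1}^kc_j(u^k-u^{k-j})+T_k(u^k-u^0).$$

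**Step 2.** *Compute $y^{k+1}$ from (1.2) with $\nu^k=\lambda^k-\beta(Ax^{k+1}+By^k-b)$.*

**Step 3.** *Set $\lambda^{k+1}=\lambda^k-\beta e^{k+1}$.*

For $\kappa=0$ this is the uncorrected scheme (1.12)–(1.14) of [8].

**Remark 3.1.** The multipliers use no values of $f$ or $g$. The splitting (1.3) need not be known, apart from bounds on its constants. In the capacitated traffic problem of [8], $y$ is a slack variable and $g=0$, so $L_2=0$ and every $\beta>0$ is admissible. The method stores the past vectors $u^j$. Fast convolution [6] gives the first $N$ memory terms in $O(mN\log^2N)$ operations.

### 3.2. A compact form

Put $d^k=(d_x^k,d_y^k)=z^{k+1}-z^k$, $R=\operatorname{diag}(rI,sI)$ and

$$G^k=Rd^k+F(z^k)-(A^T\mu^k,B^T\nu^k).$$

The projections (1.2) say that

$$\langle G^k,z'-z^{k+1}\rangle\ge0\quad\forall z'\in\mathcal Z.\tag{3.2}$$

Steps 1–3 give $\nu^k=\lambda^{k+1}+\beta Bd_y^k$ and $\mu^k=\nu^k+\beta Ad_x^k-\kappa M^k$. Hence

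$$G^k=\bar Rd^k+F(z^k)-C^T\nu^k+(\kappa A^TM^k,0),\qquad\bar R=\operatorname{diag}(rI-\beta A^TA,\ sI).\tag{3.3}$$

By (3.1), $(4\Gamma/\varepsilon)I\preceq\bar R\preceq\max\{r,s\}I$.

## 4. The Main Inequality

In this section A1 and A2 hold. We fix $N\ge1$, $z=(x,y)\in\mathcal D$ and $\lambda\in\mathbb R^m$, and put

$$t=\frac{1-\varepsilon}2,\qquad Q=F(z)-C^T\lambda,\qquad\xi^k=A(x^k-x),\qquad V=\max\{r,s\}\|z^0-z\|^2+\frac{\|\lambda^0-\lambda\|^2}\beta.$$

By (3.2) and A1, the numbers

$$\sigma_k(z)=\langle G^k,z-z^{k+1}\rangle+\langle F_0(z^k)-F_0(z),z^k-z\rangle$$

are nonnegative. Define

$$\Phi_N=\sum_{k=1}^N\langle Q,z^k-z\rangle-t\langle Q,z^N-z^1\rangle,$$

$$\Delta_N=\Gamma\|z^N-z\|^2+\frac{\|\lambda^N-\lambda\|^2}{4\beta}+\varepsilon\kappa\,\mathcal E_N(\xi)+\sum_{k=0}^{N-1}\Big(\Gamma\|d^k\|^2+\frac\beta8\|e^{k+1}\|^2+\frac12\sigma_k(z)\Big).$$

**Theorem 4.1.** *The iterates of the proposed method satisfy*

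$$\Phi_N+\Delta_N\le V+\kappa\sum_{k=0}^{N-1}T_k\langle\xi^0,\xi^k\rangle.\tag{4.1}$$

Until the end of the proof, unmarked sums run over $0\le k\le N-1$, and the symbol $d^N$ stands for $0$. We shall pair $G^k$ with

$$n^k=z^{k+1}-z-td^{k+1}=(z^k-z)+(d^k-td^{k+1}).$$

With $S=\sum\|d^k\|^2$, we have $\sum\|d^k-td^{k+1}\|^2\le\frac94S$. The two propositions below estimate the main terms of this pairing.

### 4.1. The multiplier terms

**Proposition 4.1.** *We have*

$$-\sum\langle\nu^k-\lambda,Cn^k\rangle\ge\frac{\|\lambda^N-\lambda\|^2}{4\beta}-\frac{\|\lambda^0-\lambda\|^2}\beta+\frac\beta4\sum\|e^{k+1}\|^2-2\beta\|C\|^2S.$$

*Proof.* Since $Cn^k=e^{k+1}-tCd^{k+1}$ and $\nu^k=\lambda^{k+1}+\beta Bd_y^k$, the left side equals $I_1+tI_2-I_3$, where $I_1,I_2,I_3$ are as follows. By Step 3,

$$I_1:=-\sum\langle\lambda^{k+1}-\lambda,e^{k+1}\rangle=\frac{\|\lambda^N-\lambda\|^2-\|\lambda^0-\lambda\|^2}{2\beta}+\frac\beta2\sum\|e^{k+1}\|^2.$$

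Summation by parts and Young's inequality give

$$\begin{aligned}I_2&:=\sum_{k=1}^{N-1}\langle\lambda^k-\lambda,e^{k+1}-e^k\rangle=\langle\lambda^N-\lambda,e^N\rangle-\langle\lambda^0-\lambda,e^1\rangle+\beta\sum\|e^{k+1}\|^2\\&\ge-\frac{\|\lambda^N-\lambda\|^2+\|\lambda^0-\lambda\|^2}{2\beta}.\end{aligned}$$

Finally,

$$I_3:=\beta\sum\langle Bd_y^k,e^{k+1}-tCd^{k+1}\rangle\le\frac\beta4\sum\|e^{k+1}\|^2+2\beta\|C\|^2S.$$

The assertion follows because $t\le1/2$. ∎

### 4.2. The monotone terms and the memory

Put $\phi^k=h_1(Ax^k)-h_1(Ax)$ and $\psi^k=h_2(By^k)-h_2(By)$.

**Proposition 4.2.** *We have*

$$\sum\|M^k\|^2\le8\mathcal E_N(\xi)+\pi^2\|\xi^0\|^2\tag{4.2}$$

*and*

$$\begin{aligned}\sum\big(\langle\phi^k+\kappa M^k,An_x^k\rangle+\langle\psi^k,Bn_y^k\rangle\big)\ge{}&\varepsilon\kappa\,\mathcal E_N(\xi)-\kappa\sum T_k\langle\xi^0,\xi^k\rangle-\frac\beta8\sum\|e^{k+1}\|^2\\&-\frac{7\kappa}\varepsilon\|C\|^2S-\Gamma\|z^N-z\|^2-\Gamma\|z^0-z\|^2.\end{aligned}\tag{4.3}$$

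*Proof.* Extend $(\xi^0,\dots,\xi^{N-1})$ by zero. Then $M^k=(D\xi)^k-T_k\xi^0$ for $0\le k<N$, and (4.2) follows from (2.4).

Put $\delta^k=Ad_x^k$, so that $An_x^k=\xi^k+\delta^k-t\delta^{k+1}$. By (2.4) and Young's inequality,

$$\sum\langle M^k,An_x^k\rangle\ge\mathcal E_N(\xi)-\sum T_k\langle\xi^0,\xi^k\rangle-\frac\varepsilon8\sum\|M^k\|^2-\frac9{2\varepsilon}\|C\|^2S.$$

With (4.2), this gives

$$\kappa\sum\langle M^k,An_x^k\rangle\ge(1-\varepsilon)\kappa\mathcal E_N(\xi)-\kappa\sum T_k\langle\xi^0,\xi^k\rangle-\kappa\|\xi^0\|^2-\frac{9\kappa}{2\varepsilon}\|C\|^2S.\tag{4.4}$$

Next, monotonicity gives $\langle\phi^k,\xi^k\rangle\ge0$, so

$$\sum\langle\phi^k,An_x^k\rangle\ge(1-t)\sum\langle\phi^k,\delta^k\rangle+t\langle\phi^0,\delta^0\rangle+t\sum_{k=1}^{N-1}\langle\phi^k-\phi^{k-1},\delta^k\rangle.$$

Apply Lemma 2.2 to the truncated sequence and the mapping $h_1(Ax+\cdot)-h_1(Ax)$. The sum in that lemma equals $\sum\langle\phi^k,\delta^k\rangle-\langle\phi^{N-1},\xi^N\rangle$. Hence

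$$\sum\langle\phi^k,\delta^k\rangle\ge-\frac{2L_1}\pi\mathcal E_N(\xi)-L_1(\|\xi^N\|+\|\delta^{N-1}\|)\|\xi^N\|.$$

Now use $\|\phi^0\|\le L_1\|\xi^0\|$, $\|\phi^k-\phi^{k-1}\|\le L_1\|\delta^{k-1}\|$ and $2(1-t)=1+\varepsilon$. We obtain

$$\sum\langle\phi^k,An_x^k\rangle\ge-\frac{(1+\varepsilon)L_1}\pi\mathcal E_N(\xi)-L_1\|C\|^2\big(2\|z^N-z\|^2+\|z^0-z\|^2+2S\big).\tag{4.5}$$

The same argument bounds $\sum\langle\psi^k,Bn_y^k\rangle$, with $L_2$ and $\eta^k=B(y^k-y)$ in place of $L_1$ and $\xi^k$. Since $Cz=b$, we have $\eta^k=e^k-\xi^k$. As $\mathcal E_N$ is a nonnegative quadratic form, (2.4) gives

$$\mathcal E_N(\eta)\le(1+\varepsilon)\mathcal E_N(\xi)+(1+\varepsilon^{-1})\pi\sum\|e^k\|^2.$$

The parameters satisfy

$$\frac{(1+\varepsilon)^2L}\pi\le(1+\varepsilon)^2(1-4\varepsilon)\kappa\le(1-2\varepsilon)\kappa,\qquad\frac{(1+\varepsilon)^2L_2}\varepsilon\le\frac\beta8.$$

Therefore

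$$\frac{1+\varepsilon}\pi\big(L_1\mathcal E_N(\xi)+L_2\mathcal E_N(\eta)\big)\le(1-2\varepsilon)\kappa\mathcal E_N(\xi)+\frac\beta8\sum\|e^k\|^2.$$

Add (4.4), (4.5) and the bound for $\psi$, and use $\|\xi^0\|,\|e^0\|\le\|C\|\|z^0-z\|$. Then (4.3) follows from

$$2L+\frac{9\kappa}{2\varepsilon}\le\frac{7\kappa}\varepsilon,\qquad2L\|C\|^2\le\Gamma,\qquad\Big(L+\kappa+\frac\beta8\Big)\|C\|^2\le\Gamma.\qquad∎$$

### 4.3. Proof of Theorem 4.1

For $k\le N-2$, inequality (3.2) with $z'=z^{k+2}$ gives $\langle G^k,d^{k+1}\rangle\ge0$. For $k=N-1$ this holds by our convention. Thus

$$\sum\langle G^k,n^k\rangle+\sum\langle G^k,z-z^{k+1}\rangle\le0.\tag{4.6}$$

By (3.3) and (1.3),

$$G^k=Q+\bar Rd^k+[F_0(z^k)-F_0(z)]-C^T(\nu^k-\lambda)+\big(A^T(\phi^k+\kappa M^k),B^T\psi^k\big).$$

We pair these five terms with $n^k$. The first gives $\sum\langle Q,n^k\rangle=\Phi_N$. For the second,

$$\begin{aligned}\sum\langle\bar Rd^k,n^k\rangle&\ge\tfrac12\|z^N-z\|_{\bar R}^2-\tfrac12\|z^0-z\|_{\bar R}^2+(\tfrac12-t)\sum\|d^k\|_{\bar R}^2\\&\ge2\Gamma\|z^N-z\|^2-\tfrac12\max\{r,s\}\|z^0-z\|^2+2\Gamma S.\end{aligned}$$

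For the third, apply A1 to one half of $\langle F_0(z^k)-F_0(z),z^k-z\rangle$ and use Young's inequality:

$$\sum\langle F_0(z^k)-F_0(z),n^k\rangle\ge\frac12\sum\langle F_0(z^k)-F_0(z),z^k-z\rangle-2L_0S.$$

The last two terms are covered by Propositions 4.1 and 4.2.

Insert these bounds in (4.6). The negative multiples of $S$ add up to $-\Gamma S$, and $\Gamma\le\frac12\max\{r,s\}$. This gives (4.1). ∎

**Corollary 4.1.** *We have*

$$\Phi_N+\frac12\Delta_N\le V+\frac\kappa\varepsilon(2+\log N)\|\xi^0\|^2.$$

*Proof.* Use $\langle\xi^0,\xi^k\rangle\le\frac\varepsilon4\|\xi^k\|^2+\frac1\varepsilon\|\xi^0\|^2$ and (2.5) in (4.1). ∎

## 5. Convergence

Let $\bar z^N=\frac1N\sum_{k=1}^Nz^k$.

**Theorem 5.1.** *Let A1, A2 hold, and choose the parameters as in Section 3.1. For all $z\in\mathcal D$, $\lambda\in\mathbb R^m$ and $N\ge1$,*

$$\langle F(z),\bar z^N-z\rangle-\langle\lambda,C\bar z^N-b\rangle\le\frac1N\Big(2V+\frac{\|Q\|^2}\Gamma+\frac\kappa\varepsilon(2+\log N)\|A(x^0-x)\|^2\Big).\tag{5.1}$$

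*If A3 also holds, then*

$$\|w^N\|=O(\sqrt{\log N}),\qquad\|C\bar z^N-b\|=O\Big(\frac{\sqrt{\log N}}N\Big),\qquad\frac1N\sum_{k=1}^N\operatorname{res}(w^k)^2=O\Big(\frac{\log N}N\Big).\tag{5.2}$$

*Proof.* The left side of (5.1) is $\langle Q,\bar z^N-z\rangle$. Moreover,

$$t\langle Q,z^N-z^1\rangle\le\frac\Gamma2\big(\|z^N-z\|^2+\|d^0\|^2+\|z^0-z\|^2\big)+\frac{3\|Q\|^2}{8\Gamma}\le\frac12\Delta_N+V+\frac{\|Q\|^2}\Gamma.$$

So (5.1) follows from Corollary 4.1.

Now take $(z,\lambda)\in\mathcal W^*$. By (2.1), each $\langle Q,z^k-z\rangle$ is nonnegative, and so

$$\Phi_N\ge\frac12\sum_{k=1}^N\langle Q,z^k-z\rangle\ge0.\tag{5.3}$$

Hence $\Delta_N=O(\log N)$, which gives the first estimate in (5.2). The second follows from $C\bar z^N-b=(\lambda^0-\lambda^N)/(\beta N)$.

By (3.2), $z^{k+1}=P_{\mathcal Z}[z^{k+1}-G^k]$. The projection is nonexpansive and $F$ is Lipschitz, so (3.3) yields

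$$\operatorname{res}(w^{k+1})\le\|G^k-F(z^{k+1})+C^T\lambda^{k+1}\|+\|e^{k+1}\|=O\big(\|d^k\|+\|M^k\|+\|e^{k+1}\|\big).\tag{5.4}$$

The third estimate follows from (5.4) and (4.2). ∎

For the whole sequence we need two more hypotheses.

**Assumption B.**

**B1.** There are $c>0$, $\ell\ge0$ and $\alpha\in(0,1]$ such that $\operatorname{dist}(w,\mathcal W^*)\le c(1+\|w\|)^\ell\operatorname{res}(w)^\alpha$ for all $w\in\mathcal W$.

**B2.** The convex set $\mathcal U^*=\{Ax\mid(x,y,\lambda)\in\mathcal W^*\}$ is closed.

**Remark 5.1.** B2 holds if $\mathcal W^*$ is bounded or polyhedral, or if the equilibrium value of $Ax$ is unique.

Under Assumption A, B1 holds whenever $\mathcal X,\mathcal Y,f,g$ are semialgebraic. Indeed, $\operatorname{res}$ and $\operatorname{dist}(\cdot,\mathcal W^*)$ are then continuous semialgebraic functions with the same zeros on the closed set $\mathcal W$. By [4, Theorem 2.6.6], a positive integer power of the distance equals $\operatorname{res}$ times a continuous semialgebraic function. By [4, Proposition 2.6.2], that function has polynomial growth.

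**Theorem 5.2.** *Let Assumptions A and B hold, and choose the parameters as in Section 3.1. Then $w^k$ converges to some $w^\infty\in\mathcal W^*$, both $\mu^k$ and $\nu^k$ converge to $\lambda^\infty$, and $Ax^\infty=P_{\mathcal U^*}(Ax^0)$.*

*Proof.* Put $u^*=P_{\mathcal U^*}(u^0)$. Apply Section 4 with any $(z,\lambda)\in\mathcal W^*$ such that $Ax=u^*$. The projection inequality for $u^*$ gives

$$\langle\xi^0,\xi^k\rangle\le\|\xi^0\|\operatorname{dist}(u^k,\mathcal U^*)\le\|\xi^0\|\|A\|\operatorname{dist}(w^k,\mathcal W^*).$$

By B1, (5.2) and Hölder's inequality,

$$\sum_{k=J}^{2J-1}T_k\operatorname{dist}(w^k,\mathcal W^*)=O\big(J^{-\alpha/2}(\log J)^{(\ell+\alpha)/2}\big).$$

These bounds are summable over $J=2,4,8,\dots$, so the right side of (4.1) is bounded above. With (5.3), we conclude that

$$\sup_N\Delta_N<\infty,\qquad\sum_{k\ge1}\langle Q,z^k-z\rangle<\infty.\tag{5.5}$$

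Thus $\{w^k\}$ is bounded, and $d^k$, $e^k$ and, by (4.2), $M^k$ tend to zero. By (5.4), every cluster point lies in $\mathcal W^*$.

Fix $J$. By (2.5), $\sum_{j<J}T_j\|\xi^{N-1-j}\|^2\le2\mathcal E_N(\xi)$ for $N\ge J$. Since $\xi^{k+1}-\xi^k\to0$, it follows that

$$\limsup_k\|\xi^k\|^2\sum_{j<J}T_j\le2\sup_N\mathcal E_N(\xi)<\infty.$$

The series $\sum T_j$ diverges, so $u^k\to u^*$.

Let $(z',\lambda')$ and $(z'',\lambda'')$ be cluster points. Then $Ax'=Ax''=u^*$ and $By'=By''$, and (5.5) holds for both points. In particular, $\sigma_k(z')$ and $\sigma_k(z'')$ are summable. By A1, $F_0(z^k)$ then tends to both $F_0(z')$ and $F_0(z'')$, so these are equal. The terms of $G^k$ that contain $A^T$ or $B^T$ are orthogonal to $z'-z''$. Hence

$$\sigma_k(z')-\sigma_k(z'')=\langle Rd^k+F_0(z'),z'-z''\rangle.$$

The left side is summable and $d^k\to0$. So $\langle F_0(z'),z'-z''\rangle=0$, and $\langle Rz^k,z'-z''\rangle$ converges. Taking its limit along the two subsequences gives $z'=z''$.

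Now subtract the series in (5.5) for the two points. This shows that $\sum_k\langle\lambda'-\lambda'',e^k\rangle$ converges. By Step 3, $\langle\lambda'-\lambda'',\lambda^k\rangle$ converges, and so $\lambda'=\lambda''$. Finally, $\mu^k-\lambda^k$ and $\nu^k-\lambda^k$ tend to zero. ∎

## 6. Lower Bounds for Stationary Linear Rules

Throughout this section $L_1>0$ and $L_2\ge0$ are fixed.

### 6.1. Rules and test problems

**Definition 6.1.** *A stationary linear rule is the iteration (1.2), with fixed $r,s>0$, in which*

$$\begin{aligned}\mu^k&=\lambda^k-\sum_{j=0}^k\gamma_je^{k-j}-\sum_{j=0}^ka_j(u^{k-j}-u^0),\\\nu^k&=\lambda^k-\sum_{j=0}^k\gamma'_je^{k-j}-\sum_{j=-1}^ka'_j(u^{k-j}-u^0),\\\lambda^{k+1}&=\lambda^k-\tau e^{k+1}.\end{aligned}$$

*Here $\tau\ne0$ is real, the four coefficient sequences are real and absolutely summable, and $\sum a_j=\sum a'_j$. The memory weights of the rule are $\omega_j=a'_j-a_j$ for $j\ge-1$, where $a_{-1}=0$.*

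The condition $\sum a_j=\sum a_j'$ says that the two multipliers agree in a feasible steady state. Dependence on past values of $By$ is included, since $By^k=b+e^k-u^k$. So are Jacobi and Gauss–Seidel updates, arbitrary dual step lengths, finite windows and exponential averages. The method of Section 3 has $\omega_j=\kappa c_j$ for $j\ge1$.

We identify $\mathbb R^2$ with $\mathbb C$. A *test problem* has $A=B=(I_2,0)\in\mathbb R^{2\times4}$, $b=0$ and

$$\mathcal X=\Big\{\big(\varsigma_1\zeta,\sqrt{1-\varsigma_1^2}\,\zeta\big)\ \Big|\ \zeta\in\mathbb C\Big\},\qquad f(x)=A^T(h_1Ax-\chi_1).$$

The set $\mathcal Y$ and the mapping $g$ are defined in the same way from $\varsigma_2,h_2,\chi_2$. The data satisfy

$$0<\varsigma_i\le1,\quad h_i,\chi_i\in\mathbb C,\quad\operatorname{Re}h_i\ge0,\quad|h_i|\le L_i,\quad\operatorname{Re}(h_1+h_2)>0.$$

Each test problem satisfies Assumptions A and B with $F_0=0$. Its solution is unique, with $Ax=(\chi_1-\chi_2)/(h_1+h_2)$.

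A rule is called *stable* if, started from $w^0=0$, it satisfies $\limsup_k\|w^k\|^{1/k}\le1$ on every test problem. By (5.2), the method of Section 3 is stable, with one choice of parameters for all test problems.

Put $v^k=By^k$, $\rho_1=r/\varsigma_1^2$ and $\rho_2=s/\varsigma_2^2$. On a test problem, (1.2) reads

$$\rho_1(u^{k+1}-u^k)+h_1u^k-\chi_1=\mu^k,\qquad\rho_2(v^{k+1}-v^k)+h_2v^k-\chi_2=\nu^k.$$

Any values $\rho_1\ge r$ and $\rho_2\ge s$ can occur. For $0<|q|\le1$ and $q\ne1$, define

$$a=\sum a_jq^j,\qquad a'=\sum a'_jq^j,\qquad K=a-a'=\sum_{j\ge-1}\omega_j(1-q^j),$$

$$\Pi_1=\frac\tau{1-q}+\sum\gamma_jq^j,\qquad\Pi_2=\frac\tau{1-q}+\sum\gamma'_jq^j,\qquad S_i=\rho_i(q^{-1}-1)+h_i.$$

For a stable rule, the series $U(q)=\sum u^kq^k$ and $E(q)=\sum e^kq^k$ converge when $0<|q|<1$. Since $v^k=e^k-u^k$, they satisfy

$$\begin{pmatrix}S_1+a&\Pi_1\\a'-S_2&S_2+\Pi_2\end{pmatrix}\begin{pmatrix}U\\E\end{pmatrix}=\frac1{1-q}\begin{pmatrix}\chi_1\\\chi_2\end{pmatrix}.\tag{6.1}$$

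When $S_2+\Pi_2\ne0$, the determinant in (6.1) equals

$$(S_2+\Pi_2)(S_1+S_2+K-\Xi),\qquad\Xi=\frac{(a'-S_2)(\Pi_1-\Pi_2-S_2)}{S_2+\Pi_2}.\tag{6.2}$$

If $q\to1$ and $S_2\to0$, then $(1-q)(S_2+\Pi_2)\to\tau$, and therefore

$$\Xi=(1-q)(\Xi_0+o(1)),\qquad\Xi_0=\frac1\tau\Big(\sum a'_j\Big)\sum(\gamma_j-\gamma'_j)\in\mathbb R.\tag{6.3}$$

### 6.2. The threshold $L/\pi$

**Theorem 6.1.** *Every stable stationary linear rule satisfies*

$$\liminf_{\theta\downarrow0}\frac1\theta\sum_j\omega_j(1-\cos j\theta)\ge\frac L2.\tag{6.4}$$

*Consequently $\limsup_jj^2\omega_j\ge L/\pi$ and $\sum_{j\ge1}j|\omega_j|=\infty$.*

*Proof.* The sum in (6.4) is $\operatorname{Re}K(e^{-i\theta})$. Suppose that (6.4) fails. Then there is $L'\in(0,L_1)$ such that the lower limit is less than $(L'+L_2)/2$. For small $\theta>0$ put

$$h_2=-iL_2,\qquad\rho_2=s+\frac{L_2}{\sin\theta},\qquad\rho_1=r+\frac{L'}{\sin\theta},$$

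and define

$$H(q)=\Xi-K-S_2-\rho_1(q^{-1}-1).$$

The function $H$ does not involve $h_1$. By (6.2), the determinant vanishes at $q$ if $h_1=H(q)$.

At $q=e^{-i\theta}$, as $\theta\downarrow0$, we have

$$S_2=-\tfrac12L_2\theta+is\sin\theta+O(\theta^2),\qquad\rho_1(q^{-1}-1)=-\tfrac12L'\theta+i(L'+r\sin\theta)+O(\theta^2).$$

Also $K\to0$. By (6.3), $\Xi\to0$ and $\operatorname{Re}\Xi=o(\theta)$. Hence

$$H(e^{-i\theta})\to-iL',\qquad\operatorname{Re}H(e^{-i\theta})=\tfrac12(L'+L_2)\theta-\operatorname{Re}K(e^{-i\theta})+o(\theta).$$

So we can fix a small $\theta$ for which $\operatorname{Re}H>0$, $|H|<L_1$ and $S_2+\Pi_2\ne0$ at $e^{-i\theta}$. This fixes $\rho_1$ and $\rho_2$. By continuity, the three conditions also hold at some $q_0$ with $0<|q_0|<1$.

Take $h_1=H(q_0)$. The matrix in (6.1) is then singular at $q_0$, and we choose $(\chi_1,\chi_2)$ outside its range. These data define a test problem for which (6.1) has no solution at $q_0$. This contradicts stability and proves (6.4).

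If $\limsup j^2\omega_j<L/\pi$, there is $\kappa'\in(0,L/\pi)$ with $\omega_j\le\kappa'c_j$ for all large $j$. By (2.2), the sum in (6.4) is then at most $\kappa'\pi\theta/2+O(\theta^2)$, which contradicts (6.4). If $\sum j|\omega_j|<\infty$, that sum is $o(\theta)$ by dominated convergence, which again contradicts (6.4). ∎

**Corollary 6.1.** *Let $0\le\kappa<L/\pi$. For any $\beta,r,s>0$, Steps 1–3 satisfy $\limsup\|w^k\|^{1/k}>1$ on some test problem. The same is true of every stationary linear rule whose memory weights are finitely supported or decay exponentially.*

### 6.3. The logarithm

For $0<h\le L_1$, consider the test problem with $\varsigma_1=\varsigma_2=1$, $h_1=\chi_1=h$ and $h_2=\chi_2=0$. It is the problem of minimizing $\frac h2|u-1|^2$ subject to $u+v=0$. Let $z^\circ$ be the feasible point with $u=3/4$, and put

$$\varphi(N)=\sup_{0<h\le L_1}\langle F(z^\circ),\bar z^N-z^\circ\rangle.$$

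For the method of Section 3, (5.1) gives $\varphi(N)\le O(\log N/N)$.

**Theorem 6.2.** *Every stable stationary linear rule satisfies*

$$\limsup_{N\to\infty}\frac{N\varphi(N)}{\log N}\ge\frac L{16\pi}.$$

*Proof.* Fix $\kappa'\in(0,L/\pi)$. By (6.4) and (2.2), the function $\sum_{j\ge1}(\omega_j-\kappa'c_j)(1-q^j)$ has nonnegative real part on an arc of the unit circle around $1$. After adding a large multiple of $1-q$, this holds on the whole circle. By the minimum principle it then holds in the disc.

For real $q\uparrow1$, put $\Lambda(q)=(1-q)\log\frac1{1-q}$. Since

$$\sum_jc_j(1-q^j)=(1-q)\sum_kT_kq^k\ge\Lambda(q),$$

we obtain

$$K(q)\ge\kappa'\Lambda(q)-O(1-q).\tag{6.5}$$

In particular $K(q)>0$ for $q$ near $1$, and $1-q=o(K(q))$. Also $K(q)\to0$, so we may choose $h=K(q)$. By (6.1)–(6.3),

$$(1-q)U(q)=\frac h{S_1+S_2+K-\Xi}=\frac h{2h+O(1-q)}\to\frac12.$$

The weights $\varpi_N=(1-q)^2Nq^{N-1}$, $N\ge1$, sum to $1$. The averages $\bar u^N=A\bar x^N$ are real and satisfy

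$$\sum_N\varpi_N\bar u^N=\frac{(1-q)U(q)}q\to\frac12.$$

Since $\langle F(z^\circ),\bar z^N-z^\circ\rangle=\frac h4(\frac34-\bar u^N)$, it follows from (6.5) that

$$\sum_N\varpi_N\varphi(N)\ge\Big(\frac1{16}+o(1)\Big)K(q)\ge\Big(\frac{\kappa'}{16}+o(1)\Big)\Lambda(q).\tag{6.6}$$

Each $\varphi(N)$ is finite, because the iterates are polynomials in $h$. Suppose that $N\varphi(N)\le c\log N$ for some $c>0$ and all large $N$. We have $\log N\le\sum_{j\le N}1/j$ and

$$\sum_{N\ge1}q^N\sum_{j\le N}\frac1j=\frac1{1-q}\log\frac1{1-q}.$$

So the left side of (6.6) is at most $(c+o(1))\Lambda(q)$, and hence $c\ge\kappa'/16$. Letting $\kappa'\uparrow L/\pi$ completes the proof. ∎

## 7. Conclusion

For mappings of the form (1.3), the correction step of [8] can be replaced by one additional term in the multiplier. The term uses only observed values of $Ax$. Among the stationary linear rules of Definition 6.1, its inverse-square decay, its threshold $L/\pi$ and its rate $\log N/N$ cannot be improved.

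The lower bounds do not cover nonlinear, time-varying or matrix-valued rules, or rules tuned to a particular pair $\mathcal X,\mathcal Y$. We have not settled the case $\kappa=L/\pi$, nor whether the whole sequence converges without Assumption B. Unlike the methods of [8], ours is not self-adaptive, and we report no numerical experiments.
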